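# Critical Network Sizes for Energy Efficient Decentralized Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $K$ sensors observes a Brownian motion that acquires a drift $\mu$ at an unknown time. Before the change, a sensor may transmit on average $\lambda$ messages per unit of time. We determine how large $K$ can be if a decentralized rule is to match the centralized CUSUM test as the false alarm period $\gamma$ grows. Put $L=\log\gamma$. Without feedback, first-order asymptotic optimality is attainable if and only if $K=o(L)$, and second-order optimality has a sharp threshold at $2K\log K=L$. With feedback from the fusion center, first-order optimality is attainable if and only if $K=o(L^2\log L)$, and second-order optimality has a sharp threshold at $K=16\lambda L^2/(\pi^2\mu^2)$. Thus feedback, which is not needed for either property in a network of fixed size, roughly squares the number of sensors that can be used efficiently. The lower bounds allow arbitrary transmission times and messages. The matching rules use one-bit messages.

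## 1. Introduction

Consider $K$ battery-powered sensors that report to a fusion center. At an unknown moment the law of the observations changes at all of them, and the fusion center must react quickly while raising few false alarms. If it saw all the data, it would use the CUSUM test [13], whose delay is roughly proportional to $1/K$. Transmissions drain the batteries, however, so each sensor can afford only a fixed number of them per unit of time. Adding sensors therefore shortens the reaction time of the centralized test, but not the time between two messages of a sensor. At some size the network can no longer keep up. This paper determines that size.

For fixed $K$, little is lost by decentralization. Veeravalli [18] studied the problem with feedback from the fusion center. Mei [12] showed that first-order asymptotic optimality is attainable with one-bit messages and no feedback. It also survives constraints on the pre-change sampling or communication rate [2], [15]. Fellouris and Moustakides [5] proved that their D-CUSUM rule is second-order optimal, which means that its additive loss stays bounded.

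They also let $K$ grow with the false alarm period $\gamma$. At a fixed communication rate, their bound gives first-order optimality for $K=o(\log\gamma)$, and second-order optimality only for bounded $K$. Many-stream detection has since been studied without communication constraints [4], [19], and with particular thresholded messages [9], [20]. To our knowledge, it was not known whether either restriction in [5] is inherent, or whether feedback relaxes it.

Our main result answers these questions in the Brownian model, with the optimization taken jointly over the communication scheme and the fusion rule. Let $L=\log\gamma$, let $\mu$ be the post-change drift, and let $\lambda$ be the allowed pre-change transmission rate per sensor. The critical sizes are as follows.

| | first-order optimality is attainable iff | threshold for second-order optimality |
|---|---|---|
| without feedback | $K=o(L)$ | $K\log K=L/2$ |
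| with feedback | $K=o(L^2\log L)$ | $K=\dfrac{16\lambda}{\pi^2\mu^2}\,L^2$ |

The sufficiency of $K=o(L)$ is due to [5]. The other seven implications are proved here. We also find the growth exponent of the loss beyond the second-order threshold without feedback, and the order of the optimal delay with feedback for all $2\le K\le\gamma$.

Section 2 formulates the problem. Section 3 describes the rules and states the results, first without and then with feedback. Section 4 concludes, and Appendices A–E contain the proofs of the lemmas.

## 2. Sequential Change Detection

Under $\mathsf P_\tau$, sensor $k$ observes
$$\xi^k_t=W^k_t+\mu(t-\tau)^+,\qquad 1\le k\le K,$$
where $\mu>0$, $\tau\in[0,\infty]$, and $W^1,\dots,W^K$ are independent standard Brownian motions. The filtration of sensor $k$ is $\{\mathscr F^k_t\}$, and it may contain independent private randomization. We write $\mathscr F_t=\vee_k\mathscr F_t^k$ and
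$$u^k_t=\mu\xi^k_t-\mu^2t/2,\qquad u_t=\sum_k u^k_t,\qquad I=K\mu^2/2 .$$
For $t\ge\tau$, the density of $\mathsf P_\tau$ with respect to $\mathsf P_\infty$ on $\mathscr F_t$ is $e^{u_t-u_\tau}$.

### 2.1. The centralized setup

As in [5], we express Lorden's delay [11] and the false alarm constraint in Kullback–Leibler units:
$$\mathcal J[T]=I\,\sup_{\tau\ge0}\operatorname{ess\,sup}\mathsf E_\tau[(T-\tau)^+\mid\mathscr F_\tau],\qquad I\,\mathsf E_\infty[T]\ge\gamma .$$
The optimal $\{\mathscr F_t\}$-stopping time [3], [16] is the CUSUM test
$$\mathcal S_\nu=\inf\{t:u_t-\inf_{r\le t}u_r\ge\nu\},\qquad e^\nu-\nu-1=\gamma .$$
Its delay is
$$\mathcal J[\mathcal S_\nu]=e^{-\nu}+\nu-1=L-1+o(1).\tag{2.1}$$
In units of time this is approximately $D:=L/I$.

### 2.2. The decentralized setup

In a rule *without feedback*, sensor $k$ transmits at a nondecreasing sequence of $\{\mathscr F^k_t\}$-stopping times. Each message is a function of its data up to that time.

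In a rule *with feedback*, the sensors also know the transcript, which lists the time, sender and content of all earlier messages. Given the first $m$ entries of the transcript, each sensor measurably selects a stopping time of its own filtration, no earlier than the $m$th entry, and a message to be sent then. The earliest of these becomes entry $m+1$, with ties broken by sensor index. This covers anything the fusion center could broadcast on the basis of what it has received.

In both cases, $m_t$ denotes the total number of messages up to time $t$, and it is assumed finite. The alarm $T$ is a stopping time of the filtration $\{\tilde{\mathscr F}_t\}$ generated by the transcript. We call a rule *admissible* if
$$\gamma\le I\,\mathsf E_\infty[T]<\infty\qquad\text{and}\qquad\mathsf E_\infty[m_T]\le\lambda K\,\mathsf E_\infty[T].\tag{2.2}$$
If the system is restarted after each false alarm, the second condition bounds the long-run transmission rate per sensor by $\lambda$. Traffic after the change is not constrained.

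Let $\mathcal E$ and $\mathcal E^{F}$ be the infima of $\mathcal J[T]-\mathcal J[\mathcal S_\nu]$ over admissible rules without and with feedback. First-order optimality is attainable when the infimum is $o(L)$, and second-order optimality when it is $O(1)$.

Our lower bounds hold for messages in any standard Borel space, and our rules use one-bit messages, so the alphabet plays no role. To *report* an integer $z$ means to send it, with a label of bounded length, as $O(\log(2+|z|))$ one-bit messages at the same instant. Each of these counts in (2.2).

Throughout, $\mu$ and $\lambda$ are fixed, $\gamma\to\infty$, and $K$ may depend on $\gamma$. Inequalities are asserted for large $\gamma$. The positive constants $c$ and $C$ do not depend on $\gamma$. We write $\bar\Phi$ for the standard normal tail function.

#### 2.2.1. D-CUSUM

In the rule of [5], sensor $k$ sends one bit whenever $u^k$ has moved by $\pm\Delta$ since its last message. The fusion center applies CUSUM to the sum of the reported moves. With threshold $\nu+2K\Delta$, the alarm satisfies $\mathcal S_\nu\le T\le\mathcal S_{\nu+4K\Delta}$ [5, Lemma 5]. Its loss is therefore at most $4K\Delta$.

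To check (2.2), sum $g(x)=e^x-1-x\ge0$ over the increments of $u^k$ between transmissions, stopped at $T$. By optional stopping, the sum has $\mathsf P_\infty$-mean $\mu^2\mathsf E_\infty[T]/2$. Each transmission contributes at least $\Delta-1$. So the rule with $\Delta=1+\mu^2/(2\lambda)$ is admissible, and
$$\mathcal E=O(K).\tag{2.3}$$

#### 2.2.2. Censoring and adaptive rates

Our rules draw on three earlier ideas. A sensor may stay silent unless its data are informative [14]. Reporting only extreme Gaussian values increases the information carried by each report [6]. The sampling or transmission rate may be raised when a change is suspected [1], [15].

## 3. Critical Network Sizes

Following Lorden [11], we build detection rules from one-sided tests. There is one test for each candidate change time $\sigma$ in the grid $\mathbb G=\{1/I,2/I,\dots\}$, and it can reject only after time $\sigma$. The alarm $T$ is raised at the first rejection, or at time $2\gamma/I$ if that is earlier.

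**Lemma 1.** *Suppose that each test rejects with $\mathsf P_\infty$-probability at most $1/(2\gamma)$. Suppose also that for each $\sigma\in\mathbb G$ there are a random time $T_\sigma\ge\sigma$ and a failure event $F_\sigma\in\mathscr F_{\sigma+2D}$ such that $T\le T_\sigma\le\sigma+2D$ outside $F_\sigma$, and $\mathsf P_\sigma(F_\sigma\mid\mathscr F_\sigma)\le1/2$. Then $\gamma\le I\mathsf E_\infty[T]<\infty$ and*
$$\mathcal J[T]\le1+\sup_{\sigma\in\mathbb G}\operatorname{ess\,sup}\mathsf E_\sigma\big[I(T_\sigma-\sigma)+7L\,\mathbf 1_{F_\sigma}\,\big|\,\mathscr F_\sigma\big].$$

*Proof.* See Appendix A. ∎

Time is divided into slots of length $h$, slot $j$ being $((j-1)h,jh]$. The tests with $\sigma$ in slot $j$ share their messages and together form *attempt $j$*. Different attempts run in parallel.

### 3.1. Setup without feedback

Let $s=L/K$, which is the information that one sensor collects in time $D$. Fix an integer $n\ge4$ and put
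$$h=D/n,\qquad s'=(1-2/n)s,\qquad w=s+\log K .$$
The *window* of attempt $j$ consists of slots $j,\dots,j+n+1$. Its *core* consists of slots $j+1,\dots,j+n-2$. At the end of the core, sensor $k$ computes the increment $v_k$ of $u^k$ over the core and sets
$$r_k=w^{-1}\exp(v_k/2+s'/4).\tag{3.1}$$

If $r_k<1$, the sensor is silent in this attempt. Otherwise it is *active*. It then reports $\lceil r_k\rceil$, as well as $\lfloor K(u^k_t-u^k_{(j-1)h})\rfloor$ for all multiples $t$ of $h/\lceil r_k\rceil$ in the window. Past values are sent at once, and later ones as they are observed.

Let $\sigma$ be in slot $j$, and let $t$ lie between the end of the core and the end of the window. For an active sensor, let $\sigma_k$ be its first sampling point at or after $\sigma$, and $t_k$ its last one at or before $t$. Define
$$U_{\sigma,t}=\sum_{k\text{ active}}(u^k_{t_k}-u^k_{\sigma_k})-w\cdot\#\{k\text{ silent}\}.$$
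The fusion center can compute this with an error of less than 1. Test $\sigma$ rejects when the computed value reaches $L+3$.

The choice (3.1) has a simple motivation. Resolution $r$ costs energy in proportion to $\mathsf E_\infty[r]$ and loses information in proportion to $\mathsf E_0[1/r]$. By the Cauchy–Schwarz inequality, the product of the two is smallest when $r$ is proportional to the square root of the likelihood ratio.

**Lemma 2.** *If $K\log K=O(L)$, then for every $\eta>0$,*
$$\mathcal E\le C\big(1+Ke^{-(1-\eta)s/2}\big).$$

*Proof.* See Appendix A. ∎

The exponent $s/2$ cannot be improved, however the timing of the messages or the silence between them is exploited.

**Lemma 3.** *For every $\eta>0$ and arbitrary $K$,*
$$\mathcal E\ge c\min\{K,L\}\,e^{-(1+\eta)s/2}-5\log L .$$

*Proof.* See Appendix D. ∎

**Theorem 1.** *Without feedback, the following hold.*

1. *$\mathcal E=o(L)$ if and only if $K=o(L)$.*
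2. *If $\limsup 2K\log K/L<1$, then $\mathcal E=O(1)$. If $\liminf 2K\log K/L>1$, then $\mathcal E\to\infty$.*
3. *If $2K\log K/L\to\theta\in(1,\infty)$, then $\mathcal E=K^{1-1/\theta+o(1)}$.*

*Proof.* Sufficiency in part 1 is (2.3). Along any subsequence with $K\ge cL$, the quantity $s$ is bounded, so Lemma 3 gives $\liminf\mathcal E/L>0$.

In the first case of part 2, $\log K\le(1-\eta)s/2$ for some $\eta>0$, and Lemma 2 applies. In the second case $K\ge\sqrt L$. For small $\eta$, the first term in Lemma 3 is then at least a positive power of $L$, both when $K\le L$ and when $K>L$.

Part 3 follows from the two lemmas, because $e^{-s/2}=K^{-1/\theta+o(1)}$. ∎

Thus the first-order condition of [5] is necessary for every rule without feedback. On the other hand, bounded loss at a fixed pre-change rate is possible for up to about $L/(2\log L)$ sensors, whatever the values of $\lambda$ and $\mu$.

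### 3.2. Setup with feedback

With feedback, the fusion center can ask for detailed data once inexpensive preliminary tests suggest a change. The relevant parameter is
$$\rho=\frac{16\lambda L^2}{\pi^2\mu^2K}=\frac4{\pi^2}\,\lambda\mu^2KD^2 .$$

The factor $4/\pi^2$ comes from the discrete Wirtinger inequality. If $y_i=x_1+\dots+x_i$, then
$$\sum_{i=1}^ny_i^2\le\omega_n\sum_{i=1}^nx_i^2,\qquad\omega_n=\frac1{4\sin^2\frac{\pi}{4n+2}}\sim\frac{4n^2}{\pi^2}.\tag{3.2}$$
Indeed, $1/\omega_n$ is the least eigenvalue of the form $\sum(y_i-y_{i-1})^2$ with $y_0=0$, and its eigenvector is $y_i\propto\sin\frac{i\pi}{2n+1}$. From now on $x$ and $y$ denote this extremal pair, normalized so that $\sum x_i^2=1$. Note that $x_1>\dots>x_n>0$.

Fix $n\ge1$ and $\eta\in(0,1)$. Put
$$h=\frac D{n+4},\qquad X^k_j=\frac{\xi^k_{jh}-\xi^k_{(j-1)h}}{\sqrt h}.$$
Attempt $j$ has three steps, and it is abandoned as soon as one of them is not passed.

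*Screening.* This step is used only when $K=\Theta(L^2)$. Define $a$, $\varepsilon$ and $\delta_L$ by
$$p:=\prod_{l=1}^n\bar\Phi(x_l\sqrt a)=(1-\eta)\lambda h,\qquad\varepsilon=\mu\sqrt{ha},\qquad\delta_L=(\log L)^{-1/4}.$$
At the end of every slot $m\ge n$, sensor $k$ sends one bit if
$$X^k_{m-l+1}>x_l\sqrt a\quad\text{for } l=1,\dots,n.\tag{3.3}$$
Let $N_m$ be the number of sensors that do so. Attempt $j$ passes if $N_{j+i}\ge Kp(1+\delta_L\varepsilon)$ for some $1\le i\le n$. Attempts with $j<n$ skip this step.

*Poll.* Let $z=\frac12\sqrt{\log L}$ and $h_0=\min\{h,(\mu z)^{-2}\}$. Let $b^k$ indicate that the increment of $\xi^k$ over the first $h_0$ time units of slot $j+n+1$ exceeds $z\sqrt{h_0}$. During slot $j+n+2$ the sensors take turns at prescribed instants, and sensor $k$ transmits only if $b^k=1$. The fusion center ends the poll when the log-likelihood ratio of $b^1,b^2,\dots$ leaves $(-A,10\log L)$, where $A\ge2$ is a design parameter. The step is passed if the exit is at the top.

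*Upload.* Starting at time $(j+n+2)h$, every sensor reports $\lfloor K(u^k_t-u^k_{(j-1)h})\rfloor$ for all $t\in\mathbb G\cap((j-1)h,jh+2D]$. Past values are sent at once. From then on, test $\sigma$ rejects at such a time $t$ if the computed value of $u_t-u_\sigma$ is at least
$$L+\log(2n)+1-H .$$

The *head start* $H$ is needed because Lorden's criterion conditions on the worst history. A bad history can leave too few sensors with a partial match of (3.3), which weakens the screening. Such a history is itself very unlikely, so the threshold can be lowered when it occurs.

To define $H$, put $q_i=\prod_{l>i}\bar\Phi(x_l\sqrt a)$ for $1\le i\le n$. Let $C_i$ be the number of sensors that satisfy the inequalities with $l>i$ in (3.3) for $m=j+i$. This count is $\mathscr F_{jh}$-measurable, and each sensor adds its indicators to the upload. Call $i$ *depleted* if $C_i<Kq_i(1-\delta_L\varepsilon)$. The index $n$ is never depleted, since $C_n=K$ and $q_n=1$. Let $i^*$ be the largest depleted index, or $0$ if there is none, and set
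$$H=H_{i^*},\qquad H_0=0,\qquad H_i=\tfrac12\delta_L^2\varepsilon^2Kq_i\quad(1\le i<n).$$
When there is no screening, $H=0$.

**Lemma 4.** *(i) There is $c>0$ such that $\mathcal E^F\le C(1+L^{1-c\rho})$ whenever $K\le cL^2\log L$.*

*(ii) If $\rho$ converges to a limit in $(1,\infty)$, then $\mathcal E^F=O(1)$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *(i) If $K/L\to\infty$, then for every $\eta>0$,*
$$\mathcal E^F\ge cL\,(L/K)^{(1+\eta)\rho}-3\log L .$$
*(ii) If $L^2\le K\le\gamma$, every admissible rule with feedback has $\mathcal J[T]\ge c\sqrt{K/\log K}$.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *With feedback, the following hold.*

1. *$\mathcal E^F=o(L)$ if and only if $K=o(L^2\log L)$.*
2. *If $\limsup K/L^2<16\lambda/(\pi^2\mu^2)$, then $\mathcal E^F=O(1)$. If $\liminf K/L^2>16\lambda/(\pi^2\mu^2)$, then $\mathcal E^F\to\infty$.*
3. *For $2\le K\le\gamma$, the optimal delay is $\inf\mathcal J[T]=\Theta\big(L+\sqrt{K/\log K}\big)$.*

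*Proof.* The ratio $K/L$ is a constant multiple of $L/\rho$. Whenever $\rho$ is bounded, Lemma 5(i) therefore gives
$$\mathcal E^F\ge cL^{1-(1+\eta)\rho}-3\log L.\tag{3.4}$$

The condition $K=o(L^2\log L)$ means that $\rho\log L\to\infty$. If it holds, Lemma 4(i) gives $\mathcal E^F=o(L)$. If it fails, (3.4) gives $\mathcal E^F\ge cL$ along a subsequence. This proves part 1.

In the first case of part 2, every subsequence has a further subsequence along which $\rho$ tends to a limit in $(1,\infty]$. One of the two parts of Lemma 4 then applies. In the second case $\limsup\rho<1$, and we use (3.4) with small $\eta$.

The lower bound in part 3 follows from (2.1) and Lemma 5(ii). For the upper bound, put $L_1=\max\{L,C\sqrt{K/\log K}\}$, with $C$ so large that $K\le cL_1^2\log L_1$. The rule of Lemma 4(i), designed for the false alarm period $e^{L_1}\ge\gamma$, is admissible and has delay $O(L_1)$. ∎

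In units of time, the optimal delay with feedback is of order $(\log\gamma)/K+(K\log K)^{-1/2}$. When the second term dominates, the order of the delay no longer depends on the false alarm constraint.

## 4. Conclusions

At a fixed transmission rate, the centralized performance can be matched only up to a critical number of sensors. Up to factors of $\log\log\gamma$, this number is $\log\gamma$ without feedback and $(\log\gamma)^2$ with feedback.

The two limits have different causes. Without feedback, each sensor must recognize from its own data that detailed reports are needed. The threshold is then set by the Bhattacharyya coefficient of its pre-change and post-change laws. With feedback, only the fusion center must recognize this, and the threshold is set by the information in rare reports of extreme paths.

Our rules require the sensors to store their recent data and to transmit in bursts, which are rare before the change. The lower bounds remain valid under any further limits on storage or peak rate, but the critical sizes may then be smaller. We have not decided the behavior exactly at the two second-order thresholds, and we have not treated non-Gaussian discrete-time observations.

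## Appendix A

For a standard normal $Z$, let
$$G(x,v)=\mathsf P(v+\sqrt{2v}\,Z\le x).$$
This is the post-change distribution function of a log-likelihood ratio with mean $v$. For $x\ge0$ it is nonincreasing in $v$, and
$$\int_0^\infty G(x,v)\,dv=x+1.\tag{A.1}$$
Indeed, a Brownian motion with drift 1 and variance rate 2 reaches $x$ in mean time $x$. Afterwards it spends mean time $\int_0^\infty\bar\Phi(\sqrt{v/2})\,dv=1$ below $x$.

The energy of both rules is counted in the same way. Suppose the messages are divided into groups $j=1,2,\dots$. Suppose group $j$ is sent after time $(j-n)h$, is determined by the increments after that time, and has $\mathsf P_\infty$-mean size $M_j$. By independence,
$$\mathsf E_\infty[m_T]\le\sum_jM_j\,\mathsf P_\infty(T>(j-n)h),\qquad\sum_j\mathsf P_\infty(T>(j-n)h)\le\frac{\mathsf E_\infty[T]}h+n.\tag{A.2}$$
Here $\mathsf E_\infty[T]/h\ge\gamma/L\to\infty$.

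**Proof of Lemma 1.** A union bound gives $\mathsf P_\infty(T\le t)\le It/(2\gamma)$ for $t<2\gamma/I$. Integration yields $I\mathsf E_\infty[T]\ge\gamma$.

Given $\tau$, let $\sigma_1$ be the first point of $\mathbb G$ at or after $\tau$, and put $\sigma_{i+1}=\sigma_i+\lceil2L\rceil/I$. Let $N$ be the first $i$ for which $F_{\sigma_i}$ does not occur. Then
$$I(T-\tau)^+\le1+I(T_{\sigma_1}-\sigma_1)+\lceil2L\rceil N\,\mathbf 1_{F_{\sigma_1}} .$$
For $\sigma\ge\tau$, the measures $\mathsf P_\tau$ and $\mathsf P_\sigma$ have the same conditional law given $\mathscr F_\sigma$. Hence the conditional mean of $N$ given $\mathscr F_{\sigma_2}$ is at most 3. Since $3\lceil2L\rceil\le7L$, the claim follows. ∎

**Proof of Lemma 2.** The hypothesis implies $s\to\infty$, $h\to\infty$ and $w=O(s)$. Choose $n\ge4$ with $2/n<\eta$. The variable $v_k$ is normal with variance $2s'$, and its mean is $-s'$ before the change and $s'$ after it. Therefore
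$$\mathsf E_\infty[r_k]=1/w,\qquad\mathsf E_\sigma[1/r_k]=we^{-s'/2}.\tag{A.3}$$

*False alarms.* Let $U^c=\sum_{\text{active}}v_k-w\cdot\#\{\text{silent}\}$. Given the increments in the core, all sampling points are fixed. The process $\exp(U_{\sigma,t}-U^c)$ is then a $\mathsf P_\infty$-martingale in $t$ with mean 1. Moreover, $\mathsf E_\infty[e^{U^c}]\le(1+e^{-w})^K\le2$. Rejection requires $U_{\sigma,t}\ge L+2$. By the maximal inequality, it has probability at most $2e^{-L-2}\le1/(2\gamma)$.

*Energy.* In one attempt an active sensor sends at most $Cr_k(\log K+\log(2+R))$ bits, where $R$ is the oscillation of $u^k$ in the window. Weighting $\mathsf P_\infty$ by $wr_k$ only removes the drift of $u^k$ in the core, and $R$ has mean $O(s)$ under the weighted law. The mean number of bits is thus $O((\log K+\log s)/w)=O(1)$. By (A.2), the rate per sensor is $O(1/h)\to0$, so the rule is admissible.

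*Delay.* Let $T_\sigma$ be the first $t$ with $U_{\sigma,t}\ge L+4$. Let $F_\sigma$ be the event that there is no such $t$, in which case $T_\sigma$ is the end of the window. Both depend only on increments after $\sigma$. We work under $\mathsf P_\sigma$ and put
$$V=\sum_kv_k,\qquad Y=w\sum_k\frac1{r_k},\qquad X=(L+4-V)^++Y,\qquad v(t)=I(t-\sigma)-Ks' .$$
Here $V$ is normal with mean $Ks'=L-2L/n$ and variance $2Ks'$.

A silent sensor has $v_k<0$ and $1/r_k>1$, so $U^c\ge V-Y$. Outside the core, $U_{\sigma,t}$ omits from $[\sigma,t]$ a length of at most $2h/r_k$ for an active sensor and $4h$ for a silent one. Recall that $\mu^2h/2=s/n$ and $n\ge4$. Given the core, $U_{\sigma,t}-U^c$ therefore has distribution function $G(\cdot,v)$ for some $v\ge(v(t)-Y)^+$. It follows that
$$\mathsf P_\sigma(U_{\sigma,t}<L+4\mid\text{core})\le G\big(X,(v(t)-Y)^+\big).\tag{A.4}$$

At the end of the core, $v(t)$ equals some $v_0\in[0,L/n]$. Integrating (A.4) and using (A.1),
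$$
\begin{aligned}
I\,\mathsf E_\sigma[T_\sigma-\sigma]&\le Ks'+v_0+\mathsf E_\sigma\int_{v_0}^\infty G(X,(v-Y)^+)\,dv\\
&\le Ks'+\mathsf E_\sigma[X+1+Y]+\frac Ln\,\mathsf E_\sigma[1-G(X,L/n)].
\end{aligned}
$$
Since $X\ge L-V$, the last expectation is at most $1-G(L,L-L/n)\le e^{-cL}$. The right-hand side is thus at most $L+5+2\mathsf E_\sigma[Y]+o(1)$.

At the end of the window, $v(t)\ge3L/n$. If $Y\le L/(4n)$ and $V\ge Ks'-L/(4n)$, the bound (A.4) at that time is at most $G(4+2.5L/n,\,2.75L/n)\le e^{-cL}$. Markov's inequality and a Gaussian tail bound give
$$\mathsf P_\sigma(F_\sigma)\le4n\,\mathsf E_\sigma[Y]/L+2e^{-cL}.$$
Finally, (A.3) gives $\mathsf E_\sigma[Y]=Kw^2e^{-s'/2}$. This is $o(L)$ and at most $CKe^{-(1-\eta)s/2}$. Lemma 1 completes the proof. ∎

## Appendix B

**Proof of Lemma 4.** For $K\le\sqrt L$ the claim follows from Lemma 2, so assume $\sqrt L\le K\le L^3$. A change of measure gives, for $m\ge0$,
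$$\bar\Phi(t-m)\ge e^{mt-m^2/2}\,\bar\Phi(t).\tag{B.1}$$

*Step 1: the poll.* Put $\zeta=\mu\sqrt{h_0}\,z\le1$, so that $\zeta^2=\Theta(\min\{1,L\log L/K\})$. The $b^k$ are independent Bernoulli variables. Their parameter is $p_0=\bar\Phi(z)=L^{-1/8+o(1)}$ before the change and some $p_1=o(1)$ after it. By (B.1), $p_1\ge(1+\zeta/2)p_0$.

The Bhattacharyya coefficient of these two laws is at most
$$\exp\big(-(\sqrt{p_1}-\sqrt{p_0})^2/2\big)\le\exp(-cp_0\zeta^2).$$
By Jensen's inequality, the pre-change mean of each log-likelihood increment is at most $-cp_0\zeta^2$. Each increment is also at least $-1$. By Wald's identity, at most $(A+1)/(cp_0\zeta^2)$ sensors take a turn on average under $\mathsf P_\infty$. A second application bounds the mean number of transmissions by
$$CA/\zeta^2.\tag{B.2}$$

The poll is passed with $\mathsf P_\infty$-probability at most $L^{-10}$. After the change, it exits at the bottom with probability at most $e^{-A}$. By Chernoff's bound, it runs out of sensors with probability at most $L^5\exp(-cKp_0\zeta^2)\le1/L$.

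*Step 2: the upload.* The number of bits in a complete upload has root mean square $O(KL\log L)=O(L^5)$. By Step 1 and the Cauchy–Schwarz inequality, its $\mathsf P_\infty$-mean contribution to an attempt is $O(1)$.

With screening we have $h=\Theta(1/L)$, $a\sim2\log L$ and $\varepsilon^2=\Theta(L^{-1}\log L)$. Put $\beta_i=\sum_{l>i}x_l^2$, so that $\beta_0=1$. Then
$$H_i=L^{1-\beta_i+o(1)}=o(L),\qquad1\le i<n.\tag{B.3}$$
Under $\mathsf P_\sigma$, the count $C_i$ is binomial with success probability at least $q_i$. Chernoff's bound shows that $i$ is depleted with probability at most $e^{-H_i}$. Hence $\mathsf E_\sigma[e^H]\le n$, which is also true without screening.

For $t\ge jh$, the process $\exp(H+u_t-u_\sigma)$ is a $\mathsf P_\infty$-martingale with mean $\mathsf E_\sigma[e^H]$. The rounding error is less than 1, so rejection requires this martingale to reach $2n\gamma$. That has probability at most $1/(2\gamma)$.

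Let $T_\sigma$ be the first $t\in\mathbb G$ with $t\ge(j+n+2)h$ and
$$u_t-u_\sigma\ge L+\log(2n)+2-H .$$
At the first eligible time, $I(t-\sigma)\le\frac{n+3}{n+4}L+1$. By (B.3), the mean excess over the threshold at that time is $o(1)$.

For later times we use Lorden's inequality [10]. It states that a random walk with i.i.d. steps $Z_i$ of positive mean overshoots any nonnegative level by at most $\mathsf E[(Z_1^+)^2]/\mathsf E[Z_1]$ on average. Our steps are normal with mean 1 and variance 2, so this bound is at most 3. Wald's identity gives
$$I\,\mathsf E_\sigma[T_\sigma-\sigma\mid\mathscr F_\sigma]\le L-\mathsf E_\sigma[H\mid\mathscr F_\sigma]+C.$$

Let $F_\sigma$ be the event that the attempt is abandoned or that $T_\sigma>\sigma+2D$. The latter has conditional probability at most $e^{-cL}$. Let $f$ be the post-change probability, given $\mathscr F_{jh}$, that the screening is not passed, with $f=0$ if there is none. Provided $f=o(1)$ uniformly, Lemma 1 yields
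$$\mathcal J[T]\le L+C+7Le^{-A}+\sup_\sigma\operatorname{ess\,sup}\mathsf E_\sigma[7Lf-H\mid\mathscr F_\sigma].\tag{B.4}$$

*Step 3: part (i).* Take $n=1$, omit the screening, and let
$$A=\min\{1,c_1L^2/K\}\log L .$$
Then $A\ge2$ when $K\le\frac12c_1L^2\log L$. By (B.2) and Step 2, an attempt uses at most $Cc_1L+C\log L$ messages on average, where $C$ does not depend on $c_1$. For small $c_1$ this is less than half of $\lambda Kh=\Theta(L)$. The rule is admissible by (A.2), and (B.4) gives the stated bound.

*Step 4: part (ii).* Use the screening and take $A=\log L$. We have
$$\tfrac12Kp\,\varepsilon^2\omega_n=(1-\eta)\,\rho\,\frac{\pi^2\omega_n}{4(n+4)^2}\,(1+o(1))\log L.$$
By (3.2), we can fix $\eta$, $n$ and $\rho_1>1$ so that the coefficient of $\log L$ has a limit larger than $\rho_1$.

By Chebyshev's inequality, the screening is passed with $\mathsf P_\infty$-probability at most $n/(Kp\,\delta_L^2\varepsilon^2)=o(1)$. The poll uses fresh data, so by (B.2) its mean cost per attempt is $o(L)$. The exceptions are the first $n-1$ attempts, for which it is $O(L)$. The screening itself costs $(1-\eta)\lambda Kh$ messages per slot. The rule is therefore admissible by (A.2).

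It remains to bound $f$. Condition on $\mathscr F_{jh}$, with the change at or before $jh$. For $i>i^*$, inequality (B.1) gives
$$\mathsf E[N_{j+i}]\ge\frac{C_i}{q_i}\,p\,e^{\varepsilon y_i-n\mu^2h/2}\ge Kp\,(1+\varepsilon y_i-o(\varepsilon)).$$
Here and below, the error terms do not depend on the history.

Let $e_i$ indicate that a given sensor satisfies (3.3) for $m=j+i$. For $i<i'$, the event $e_{i'}=1$ requires a large increment in slot $j+i'$. Hence $\mathsf E[e_ie_{i'}]\le o(1)\,\mathsf E[e_i]$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and the independence of the sensors,
$$\log\mathsf E\exp\Big(-\sum_{i>i^*}\varepsilon y_iN_{j+i}\Big)\le-\sum_{i>i^*}\Big(\varepsilon y_i-\frac{1+o(1)}2\,\varepsilon^2y_i^2\Big)\mathsf E[N_{j+i}].$$
If the screening is not passed, every $N_{j+i}$ is less than $Kp(1+\delta_L\varepsilon)$. Markov's inequality then gives
$$\log f\le-\frac{1-o(1)}2\,Kp\,\varepsilon^2\sum_{i>i^*}y_i^2 .$$

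Since $y_i$ increases and $x_i$ decreases,
$$\frac1{\omega_n}\sum_{i>i^*}y_i^2\ge\frac{n-i^*}n\ge\beta_{i^*}.$$
Thus $f\le L^{-\rho_1\beta_{i^*}}$, which tends to 0 uniformly because $i^*<n$. If $i^*=0$, then $7Lf\le1$. If $i^*\ge1$, then $7Lf\le H$ by (B.3), because $\rho_1>1$. Now (B.4) gives $\mathcal J[T]\le L+O(1)$. ∎

## Appendix C

This appendix collects the tools for the lower bounds. Fix an admissible rule. We randomize the change time by defining two probability measures on pairs $(\tau,\omega)$:
$$\mathsf Q_\infty(d\tau,d\omega)=\frac{\mathbf 1_{\{T>\tau\}}\,d\tau\,\mathsf P_\infty(d\omega)}{\mathsf E_\infty[T]},\qquad\mathsf Q_0(d\tau,d\omega)=\frac{\mathbf 1_{\{T>\tau\}}\,d\tau\,\mathsf P_\tau(d\omega)}{\mathsf E_\infty[T]}.$$
Let $\mathscr A_t$ be generated by $\tau$ and all the data up to time $\tau+t$. The two measures agree on $\mathscr A_0$. Given $\mathscr A_0$, the processes $\xi^k_{\tau+t}-\xi^k_\tau$ are independent Brownian motions, with drift $0$ under $\mathsf Q_\infty$ and drift $\mu$ under $\mathsf Q_0$.

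An average does not exceed a worst case, so
$$\mathcal J[T]\ge I\int_0^\infty\mathsf Q_0(T>\tau+t)\,dt.\tag{C.1}$$
Integrating first over $\tau$ and using (2.2), we obtain, for $t\ge0$ and $0\le t_1<t_2$,
$$\mathsf Q_\infty(T\le\tau+t)\le It/\gamma,\tag{C.2}$$
$$\mathsf E_{\mathsf Q_\infty}\big[m_{(\tau+t_2)\wedge T}-m_{(\tau+t_1)\wedge T}\big]\le\lambda K(t_2-t_1).\tag{C.3}$$

Put $L'=L-2\log L$. The next lemma is a version of Lai's change-of-measure argument [8].

**Lemma 6.** *Let $t\le2D$. Let $M$ be the density $d\mathsf Q_0/d\mathsf Q_\infty$ on a sub-$\sigma$-algebra of $\mathscr A_t$ that contains $\{T\le\tau+t\}$. Then*
$$\mathsf Q_0(T>\tau+t)\ge\mathsf Q_0(\log M\le L')-2/L .$$
*In particular, for fixed $\delta\in(0,1]$,*
$$I\int_0^{(1+\delta)D}\mathsf Q_0(T>\tau+t)\,dt\ge L'-C.\tag{C.4}$$

*Proof.* By (C.2),
$$\mathsf Q_0(T\le\tau+t,\ \log M\le L')\le e^{L'}\cdot2L/\gamma=2/L .$$
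On $\mathscr A_t$ itself, $\mathsf Q_0(\log M\le L')=G(L',It)$. Now (C.4) follows from (A.1), since $\int_{(1+\delta)L}^\infty G(L',v)\,dv=o(1)$. ∎

The second lemma limits what can be learned from silence. Let $\varphi(x)=x-1-\log x$, which is convex and nonnegative.

**Lemma 7.** *Let $\Lambda=e^{\sqrt vZ-v/2}$, where $0<v\le1/8$ and $Z$ is standard normal and independent of a $\sigma$-algebra $\mathscr A$. Let $B$ be any event, and put $q=\mathsf P(B\mid\mathscr A)$. Define $M=\Lambda$ on $B$, and $M=\mathsf E[\Lambda\mathbf 1_{B^c}\mid\mathscr A]/(1-q)$ on $B^c$. Then, with an absolute constant $C_0$,*
$$\mathsf E[(M-1)^2\mid\mathscr A]\le C_0v\sqrt q,\qquad\mathsf E[\varphi(M)\mathbf 1_{B^c}\mid\mathscr A]\le2vq .$$

*Proof.* We have $\operatorname{Var}\Lambda\le2v$. Apply the Cauchy–Schwarz inequality to the conditional covariance of $\Lambda$ and $\mathbf 1_{B^c}$. This gives
$$(1-q)(M-1)^2\le2vq\quad\text{on }B^c.\tag{C.5}$$
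Also $\mathsf E[(\Lambda-1)^2\mathbf 1_B\mid\mathscr A]\le(q\,\mathsf E(\Lambda-1)^4)^{1/2}\le Cv\sqrt q$. These two bounds prove the first claim.

If $q\le1/2$, then (C.5) gives $|M-1|\le1/2$ on $B^c$. There $\varphi(M)\le(M-1)^2$, and the second claim follows from (C.5). If $q>1/2$, Jensen's inequality bounds its left side by $\mathsf E\varphi(\Lambda)=v/2\le vq$. ∎

## Appendix D

**Proof of Lemma 3.** Fix an admissible rule without feedback and $\delta\in(0,1/2)$ with $2\delta\le\eta$. Choose $q_0\in(0,1)$ with $C_0\sqrt{q_0}\le1/16$, and put
$$\alpha=\bar\Phi\Big(\sqrt{(1+\delta)s/2}\Big),\qquad h=\min\Big\{\frac{q_0\alpha}{4\lambda},\ \frac1{8\mu^2},\ \delta D\Big\},\qquad Y=\frac{\alpha K\mu^2h}{16}.$$
Then $\alpha\ge ce^{-(1+2\delta)s/4}\ge c\gamma^{-1/2}$, and
$$c\,\alpha^2\min\{K,L\}\le Y\le\delta L/16 .$$
By (2.1), it suffices to prove that $\mathcal J[T]\ge L+Y/2-4\log L-C$. If $Y\le4\log L$, this follows from (C.1) and (C.4). Assume therefore that $Y>4\log L$, and fix $t\in[\delta D,(1+\delta)D]$.

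*Step 1: many sensors are unlikely to transmit.* Let $B^k$ be the event that sensor $k$ transmits in $(\tau+t-h,\tau+t]$, regardless of whether the alarm has been raised. Call sensor $k$ *slow* if $\mathsf Q_\infty(B^k\mid\mathscr A_{t-h})\le q_0$. As there is no feedback, this property depends only on $\tau$ and on the data of sensor $k$.

By (C.2) and (C.3),
$$\sum_k\mathsf Q_\infty(B^k)\le K(\lambda h+2L/\gamma)\le q_0\alpha K/2 .$$
So the $\mathsf Q_\infty$-mean number of sensors that are not slow is at most $\alpha K/2$. By Markov's inequality, the $\mathscr A_0$-measurable event
$$E=\Big\{\sum_k\mathsf Q_\infty(k\text{ is not slow}\mid\mathscr A_0)\le\alpha K\Big\}$$
has probability at least $1/2$.

Any test between drifts $0$ and $\mu$, based on one sensor observed for time at most $(1+\delta)D$, has error probabilities that sum to at least $2\alpha$. This is the Neyman–Pearson lemma, together with $\mu^2D=2s$. Hence
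$$\sum_k\mathsf Q_0(k\text{ is slow}\mid\mathscr A_0)\ge\alpha K\quad\text{on }E.$$
Let $N$ be the number of slow sensors. The sensors are independent given $\mathscr A_0$, so Chernoff's bound gives
$$\mathsf Q_0(E,\ N<\alpha K/2)\le e^{-\alpha K/8}.\tag{D.1}$$

*Step 2: most of their recent information is lost.* Consider an observer who knows everything in $\mathscr A_t$, with one exception. On $E$, if $k$ is slow and $B^k$ does not occur, the observer learns nothing about the increments of $\xi^k$ in $(\tau+t-h,\tau+t]$ beyond this fact. This observer knows the transcript up to time $\tau+t$, so Lemma 6 applies to the observer's likelihood ratio $M$.

Let $\Lambda_k=\exp(u^k_{\tau+t}-u^k_{\tau+t-h})$. Define $M_k$ from $\Lambda_k$ and $B^k$ as in Lemma 7, under $\mathsf Q_\infty$ and with $\mathscr A=\mathscr A_{t-h}$. By independence of the sensors,
$$\log M=u_{\tau+t}-u_\tau-\mathbf 1_E\sum_{k\text{ slow}}(\log\Lambda_k-\log M_k).$$

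Condition on $\mathscr A_{t-h}$ and write $\kappa=N\mu^2h$. For a slow sensor, Lemma 7 gives
$$\mathsf E_{\mathsf Q_0}[M_k]=\mathsf E_{\mathsf Q_\infty}[M_k^2]\le1+\mu^2h/16 .$$
Therefore $\sum_{\text{slow}}\log M_k$ exceeds $\kappa/8$ with $\mathsf Q_0$-probability at most $e^{-\kappa/16}$. The sum $\sum_{\text{slow}}\log\Lambda_k$ is normal with mean $\kappa/2$ and variance $\kappa$. It is below $\kappa/4$ with probability at most $e^{-\kappa/32}$.

When $N\ge\alpha K/2$ we have $\kappa/8\ge Y$. Together with (D.1), this shows that
$$\mathsf Q_0\big(E,\ \log M>u_{\tau+t}-u_\tau-Y\big)\le3e^{-Y/4}\le3/L .$$

*Step 3: integration.* The increment $u_{\tau+t}-u_\tau$ is independent of $E$, and $\mathsf Q_0(E)\ge1/2$. Lemma 6 gives
$$\mathsf Q_0(T>\tau+t)\ge\tfrac12G(L'+Y,It)+\tfrac12G(L',It)-5/L .$$
This also holds for $t<\delta D$, by Lemma 6 applied to $\mathscr A_t$, because then $G(L',It)\ge1-e^{-cL}$.

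Integrate over $0\le t\le(1+\delta)D$, and note that $L'+Y\le(1+\delta/16)L$. By (A.1) and (C.1), we obtain $\mathcal J[T]\ge L'+Y/2-C$, as required. ∎

## Appendix E

Fix an admissible rule with feedback. The sensors can tell from the transcript when the alarm is raised, so we may assume that nothing is sent after $T$.

We first note that, under $\mathsf P_\infty$, the data of the $K$ sensors are conditionally independent given $\tilde{\mathscr F}_t$. This is the rectangle property of communication protocols [7], and it follows by induction on the number of messages. Suppose that the law given the first $m$ entries is a product. If the next entry has time $r$, sender $k$ and content $z$, then sensor $k$ is conditioned on having selected $(r,z)$. Every other sensor is conditioned on having selected a time greater than $r$, or at least $r$, according to its index. These conditions concern separate factors. So does the final condition that no further message is sent by time $t$.

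**Lemma 8.** *Suppose that $t_0\to0$ and $It_0/\gamma\to0$. Then, uniformly over admissible rules with feedback,*
$$\mathsf Q_0(T>\tau+t_0)\ge\frac14\exp\Big\{-\Big(\frac4{\pi^2}+o(1)\Big)\lambda\mu^2Kt_0^2\log\frac1{t_0}\Big\}.$$

*Proof.* Unmarked expectations are under $\mathsf Q_\infty$. Let $\kappa$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathsf Q_\infty\|\mathsf Q_0)$ on the $\sigma$-algebra $\mathscr G$ generated by $\tau$ and the transcript up to time $\tau+t_0$. Let $q=\mathsf Q_\infty(T\le\tau+t_0)$, which is $o(1)$ by (C.2). The data processing inequality gives
$$\kappa\ge-(1-q)\log\mathsf Q_0(T>\tau+t_0)-\log2 .$$
It therefore suffices to show that
$$\kappa\le\Big(\frac4{\pi^2}+o(1)\Big)\lambda\mu^2Kt_0^2\log\frac1{t_0}.\tag{E.1}$$

*Step 1: reduction to transmitting sensors.* Put $\Lambda_k=\exp(u^k_{\tau+t_0}-u^k_\tau)$. By conditional independence, the density of $\mathsf Q_0$ on $\mathscr G$ is $\prod_k\mathsf E[\Lambda_k\mid\mathscr G]$. Each factor has mean 1, so
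$$\kappa=\sum_k\mathsf E\,\varphi\big(\mathsf E[\Lambda_k\mid\mathscr G]\big).$$

Let $B^k$ be the event that sensor $k$ transmits in $(\tau,\tau+t_0]$. Let $\mathscr A^k$ be generated by $\mathscr A_0$ and all the data of the other sensors. It is independent of $\Lambda_k$. Outside $B^k$, the transcript up to time $\tau+t_0$ can be reconstructed from $\mathscr A^k$, by running the protocol with sensor $k$ muted after $\tau$.

Thus $\mathscr G$ is contained in the $\sigma$-algebra that reveals everything on $B^k$ and only $\mathscr A^k$ on its complement. Jensen's inequality and Lemma 7 give
$$\kappa\le\sum_k\mathsf E[\varphi(\Lambda_k)\mathbf 1_{B^k}]+2\mu^2t_0\sum_k\mathsf Q_\infty(B^k).$$
The last term is $O(Kt_0^2)$ by (C.3).

Fix $\delta\in(0,1)$. We have $\varphi(e^y)\le e^\delta y^2/2$ for $|y|\le\delta$, and the event $|\log\Lambda_k|>\delta$ contributes $O(t_0^2)$ for each sensor. Hence
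$$\kappa\le\frac{e^\delta(1+\delta)\mu^2}2\sum_k\mathsf E\big[(\xi^k_{\tau+t_0}-\xi^k_\tau)^2\mathbf 1_{B^k}\big]+O(Kt_0^2).\tag{E.2}$$

*Step 2: averaging over the change time.* Fix $n$ and put $h=t_0/n$. Let $B^k(t)$ be the event that sensor $k$ transmits in $(t-h,t]$, so that $B^k=\bigcup_{i=1}^nB^k(\tau+ih)$. Increments after time $\tau+ih$ are independent of $\mathscr A_{ih}$. By (C.3), the sum in (E.2) is therefore at most
$$\sum_k\sum_{i=1}^n\mathsf E\big[(\xi^k_{\tau+ih}-\xi^k_\tau)^2\mathbf 1_{B^k(\tau+ih)}\big]+O(Kt_0^2).$$
Substitute $t=\tau+ih$ in the $i$th term and apply (3.2). The double sum is then at most
$$\frac{h\,\omega_n}{\mathsf E_\infty[T]}\sum_k\int_0^\infty\mathsf E_\infty\big[R^k_t\,\mathbf 1_{B^k(t)}\big]\,dt,\qquad R^k_t=\sum_{1\le l\le\min\{n,\,t/h\}}\frac{(\xi^k_{t-(l-1)h}-\xi^k_{t-lh})^2}h.\tag{E.3}$$

Put $a=2(1+\delta)\log(1/h)$ and use $R^k_t\le a+(R^k_t-a)^+$. For the first part,
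$$\sum_k\int_0^\infty\mathsf P_\infty(B^k(t))\,dt\le h\,\mathsf E_\infty[m_T]\le\lambda Kh\,\mathsf E_\infty[T].$$
For the second part, $B^k(t)$ is contained in $\{T>t-nh\}$, and this event is independent of $R^k_t$. Moreover,
$$\mathsf E_\infty(R^k_t-a)^+\le\mathsf E(\chi^2_n-a)^+=o(h),\qquad\int_0^\infty\mathsf P_\infty(T>t-nh)\,dt\le\mathsf E_\infty[T]+t_0\le2\,\mathsf E_\infty[T].$$
So (E.3) is at most $(1+o(1))\lambda Kh^2\omega_na$. Inserting this in (E.2) gives
$$\kappa\le(1+o(1))\,e^\delta(1+\delta)^2\,\frac{\omega_n}{n^2}\,\lambda\mu^2Kt_0^2\log\frac1{t_0}.$$
Since $\delta$ and $n$ are arbitrary, (E.1) follows from (3.2). ∎

**Proof of Lemma 5.** For part (i), take $t_0=(1+2\delta)D$, where $\delta\in(0,1]$ satisfies $(1+2\delta)^2<1+\eta$. Then $t_0\to0$ and $\log(1/t_0)\sim\log(K/L)$. Lemma 8 gives
$$\mathsf Q_0(T>\tau+t_0)\ge\tfrac14(L/K)^{(1+\eta)\rho}.$$
Split the integral in (C.1) at $(1+\delta)D$ and use (C.4). This yields
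$$\mathcal J[T]\ge L'-C+\frac{\delta L}4\,(L/K)^{(1+\eta)\rho},$$
and part (i) follows from (2.1).

For part (ii), take $t_0=(K\log K)^{-1/2}$. The hypotheses of Lemma 8 hold, and the exponent in it is bounded. By (C.1),
$$\mathcal J[T]\ge It_0\,\mathsf Q_0(T>\tau+t_0)\ge c\sqrt{K/\log K}.\qquad∎$$
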